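# Selecting Stable Subsets of a Public Dataset under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private dataset can be summarized by weighting each public point with a noisy count of the private records nearest to it. Wang et al. found that releasing only some of the $n_E$ public points can be more accurate than releasing all of them. We ask for a *stable* subset: every released point is nearest to at least $t$ records, and no omitted point would attract many records if added. We prove two results for $\varepsilon$-differential privacy with $\varepsilon\le1$ and failure probability $\beta$.

(i) In every metric space, one can privately select a subset with all counts at least $t$ such that, for all $\eta\in(0,1]$, each omitted point is more than $1+\eta$ times closer for only $O\big((t+\varepsilon^{-1}\log(n_E/\beta))/\eta\big)$ records. For fixed $\eta$, $\beta\le1/3$ and sufficiently many records, this is optimal up to a constant on every public dataset.

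(ii) With no tolerance in the distances, the same holds with $1/\eta$ replaced by $\log^2 n_E$.

Both algorithms take exponential time. A polynomial-time algorithm attains the optimal order when $1+\eta$ is replaced by 4.

**Index Terms**: differential privacy; hybrid datasets; nearest-neighbor weights; stable subsets; M-estimators

## 1 Introduction

When some patients consent to the open use of their records, those records can stand in for patients who do not. Wang et al. [1], building on the perturbed histogram of Lei [2], send each private record to its nearest public point and release the counts under differential privacy (DP) [3]. An analyst can then compute M-estimators from the weighted public points. The same histogram is now used to generate private synthetic data [4].

Each released point carries its own noise, so a point with a small count is of little use. Omitting a point that would serve many records creates bias. In [1], the public points are sorted by their noisy counts, a prefix is chosen, and the counts are recomputed. However, the count of a point depends on which other points are released. This suggests a question: *can we privately find a subset whose own counts give no reason either to drop a point or to add one?* Even existence is unclear, since dropping light points and adding popular ones can cycle forever [5].

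The closest earlier work is in social choice and does not involve privacy. Fish, Gonczarowski and Hart [5] study menus drawn from $n_E$ public goods, in which each offered good has at least $t$ users and each other good would have fewer than $u$. For arbitrary rankings, the best bounds we know of place the ratio $u/t$ needed for existence between about $8/3$ and about $n_E/2$ [6]. Stable committees [7], [8] and proportionally fair clusterings [9] limit the demand for omitted points, but control only the average count of the selected ones. Armon [10] imposes minimum counts under nearest-point assignment, with the largest distance as the objective. Private clustering [11] controls an average distance, up to an error proportional to the diameter. Private committee voting [12] has been studied for approval ballots and a fixed committee size.

Our main contributions are the following.

(i) Any fixed tolerance in the distances, however small, makes a constant ratio $u/t$ possible. Privacy then costs an additive $\Theta(\varepsilon^{-1}\log(n_E/\beta))$ (Theorem 1 and Proposition 3). The bound does not depend on the dimension, the number of private records or the spread of the distances.

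(ii) Without a tolerance, a factor $O(\log^2 n_E)$ suffices, under DP and for arbitrary strict rankings (Theorem 2).

Section 3 gives the first algorithm. Section 4 proves the lower bound and treats zero tolerance. Section 5 shows that, for strongly convex M-estimators, one release competes with the bias-variance bound of every subset of the public data. Section 6 states what remains open.

## 2 Preliminary

### 2.1 Setting of the problem

The private dataset $D$ consists of $n_D$ records in a metric space $(\mathcal X,d)$, counted with multiplicity. The public dataset $E\subseteq\mathcal X$ consists of $n_E\ge2$ distinct points. We make no distributional assumption.

Each record ranks $E$ by distance, with ties broken by a fixed order. For a nonempty $S\subseteq E$, the *cell* of $s\in S$ is the set of records whose first choice in $S$ is $s$. We denote its size by $N(s|S)$, so the weight used in [1] is $N(s|S)/n_D$.

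**Notation.** We write $d(x,S)=\min_{s\in S}d(x,s)$ and $d(D,S)=n_D^{-1}\sum_{x\in D}d(x,S)$. Throughout, $\varepsilon\in(0,1]$, $\beta\in(0,1)$, and $t$ is an integer with $1\le t\le n_D$. We put
$$\Lambda=\frac1\varepsilon\ln\frac{6n_E}{\beta},\qquad \tau=t+8\Lambda .$$

### 2.2 Differential Privacy

**Definition 1. (Differential Privacy [3])** A mechanism is $\varepsilon$-DP if replacing one record of $D$ changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

Privacy parameters add under adaptive composition. We also use the exponential mechanism [13]: if replacing one record changes a score $f(S)$ by at most 1 for every $S$, then sampling $S$ with probability proportional to $\exp(-\varepsilon f(S)/4)$ is $(\varepsilon/2)$-DP.

### 2.3 Stable Subsets

For $y\in E\setminus S$ and $\eta>0$, the *supporters* of $y$ are
$$A_\eta(y|S)=\{x\in D:\ d(x,S)>(1+\eta)\,d(x,y)\}.$$
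For $\eta=0$, we let $A_0(y|S)$ be the cell of $y$ in $S\cup\{y\}$.

**Definition 2. (Stable Subset)** A nonempty $S\subseteq E$ is $(t,u,\eta)$-stable if $N(s|S)\ge t$ for all $s\in S$ and $|A_\eta(y|S)|<u$ for all $y\in E\setminus S$.

The case $\eta=0$ is the notion of [5]. The tolerance applies only to omitted points. The released weights always use exact nearest neighbors.

Sorting by counts does not give stability, even without noise. On the real line, take $n_E-1$ public points in $[0,1]$ with one record on each, and the public point 4 with two records. The first prefix is $\{4\}$, against which every other point has $n_E-1$ supporters for $\eta\le1$. In each longer prefix, the point 4 has count 2. Thus no prefix is $(3,n_E-1,\eta)$-stable.

## 3 Stable Subsets from Hybrid Datasets

### 3.1 Local Optimality of the Exponential Mechanism

The usual analysis of the exponential mechanism compares its output with the global optimum, and the error grows with the size of the subset. Stability needs only local optimality, which is much cheaper.

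**Definition 3. (Admissible Score)** A function $\Psi$ of $D$ and of a nonempty $S\subseteq E$ is admissible if

- replacing one record changes $\Psi(S)$ by at most 1, and
- $\Psi(S\setminus\{s\})\le\Psi(S)+N(s|S)$ whenever $s\in S$ and $|S|\ge2$.

**Lemma 1.** *Let $\Psi$ be admissible. Sample a nonempty $S\subseteq E$ with probability*
$$P(S)\ \propto\ \exp\Big(-\frac\varepsilon4\big[\Psi(S)+(t+4\Lambda)|S|\big]\Big).\tag{1}$$
*This is $(\varepsilon/2)$-DP. With probability at least $1-\beta/2$,*

*(a) $N(s|S)\ge t$ for every $s\in S$, and*

*(b) $\Psi(S)-\Psi(S\cup T)<\tau|T|$ for every nonempty $T\subseteq E\setminus S$.*

*Proof:* Privacy follows from Section 2.2. Put $z=e^{-\varepsilon\Lambda}=\beta/(6n_E)$.

Fix $s$ and consider the sets $S\ni s$ with $N(s|S)<t$. Each has at least two points, because $n_D\ge t$. Admissibility gives $P(S)\le zP(S\setminus\{s\})$. The map $S\mapsto S\setminus\{s\}$ is injective on these sets, so their total probability is at most $z$.

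Next fix $T$ and consider the sets $S$ disjoint from $T$ that violate (b) for this $T$. They satisfy $P(S)\le z^{|T|}P(S\cup T)$, so in the same way their total probability is at most $z^{|T|}$.

Summing over $s$ and $T$, the failure probability is at most $n_Ez+(1+z)^{n_E}-1\le3n_Ez=\beta/2$. ∎

A natural score is $\sum_x\log d(x,S)$, because adding $y$ lowers it by at least $\log(1+\eta)$ for each supporter. This score is not admissible, since one record can change it by any amount. We will clip each logarithm to a window of constant length. The difficulty is to place the windows privately so that few supporters fall outside them.

### 3.2 Algorithm to Get the Local Scales

Algorithm 1 scans balls in order of radius, as in [14], [15]. Its privacy rests on the idea of Ghazi et al. [16] that subsampling turns a one-sided guarantee into pure DP. Put
$$\gamma=\varepsilon/5,\qquad K=6\tau,\qquad \ell_j=\ln(n_E^2/\beta)+j+2,\qquad K_j=2K+4\ell_j/\gamma .$$
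Since $\ell_0\le2\varepsilon\Lambda$, we have
$$K_j\le12\tau+40\Lambda+20j/\varepsilon.\tag{2}$$

---
**Algorithm 1.** To obtain a family of separated balls under DP.

**Input:** $D$, $E$, $t$, $\varepsilon$, $\beta$. **Output:** a family $F$ of balls.

1. Keep each record independently with probability $\gamma$.
2. For every ordered pair $y\ne y'$ in $E$ and every integer $0\le j\le\log_2(12n_D)$, list the closed ball $B(y,\,2^jd(y,y')/3)$ and call $j$ its level. Sort the list by increasing radius, breaking ties in a fixed way.
3. Mark each listed ball independently with probability $\min\{1,\,2^k e^{-\gamma K-\ell_j}\}$, where $j$ is its level and $k$ is the number of kept records in it.
4. Scan the list. Accept a marked ball $B(y,r)$ unless a previously accepted ball has its center within distance $2r$ of $y$. Release only the family $F$ of accepted balls.

---

We denote an accepted ball by $B(a,r_a)$. By Step 4, distinct accepted balls satisfy
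$$d(a,b)>2\max\{r_a,r_b\}.\tag{3}$$
In particular, they are disjoint.

**Proposition 1.** *Algorithm 1 is $(\varepsilon/2)$-DP.*

*Proof:* Fix a possible output $F$. Call a listed ball $B(y,r)$ *eligible* if no earlier ball of $F$ has its center within $2r$ of $y$. Eligibility depends only on $F$ and the public list. The output equals $F$ exactly when the balls of $F$ are marked and all other eligible balls are unmarked.

Suppose one record is added to the kept records. It lies in at most one ball of $F$, so the probability that all balls of $F$ are marked at most doubles. The probability that the other eligible balls are unmarked does not increase. Hence the probability of $F$ at most doubles.

Now take two neighboring datasets. Let $p$ be the probability of $F$ given that the record in which they differ is not kept. On either dataset, the probability of $F$ lies in $[(1-\gamma)p,\,(1+\gamma)p]$. Finally, $\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma}{1-\gamma}\le\varepsilon/2$. ∎

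**Lemma 2.** *With probability at least $1-\beta/2$,*

*(a) every accepted ball contains more than $K$ records of $D$, and*

*(b) if a listed ball $B(y,r)$ of level $j$ contains at least $K_j$ records of $D$, then some accepted ball has $r_a\le r$ and $d(y,a)\le2r$.*

*Proof:* If a ball of level $j$ contains $c$ records, then $k$ is binomial with parameters $c$ and $\gamma$. When $c\le K$, the ball is marked with probability at most
$$e^{-\gamma K-\ell_j}\,\mathbb E2^k=e^{-\gamma K-\ell_j}(1+\gamma)^c\le e^{-\ell_j}.$$
The ball can be unmarked only if $2^k<e^{\gamma K+\ell_j}$. When $c\ge K_j$, Markov's inequality bounds the probability of this by
$$e^{\gamma K+\ell_j}\,\mathbb E2^{-k}\le e^{\gamma K+\ell_j-\gamma c/2}\le e^{-\ell_j}.$$
These errors have total probability at most $n_E^2\sum_{j\ge0}e^{-\ell_j}<\beta/2$.

If no error occurs, (a) is immediate. A ball as in (b) is marked, so it is either accepted itself or rejected because of an earlier accepted ball. Both cases give (b). ∎

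This already gives an efficient algorithm for a constant tolerance.

**Proposition 2.** *Let $S$ be the set of centers of $F$, or a fixed singleton if $F$ is empty. Then $S$ is computed in polynomial time under $(\varepsilon/2)$-DP, and it is $(t,\,12t+136\Lambda,\,3)$-stable with probability at least $1-\beta/2$.*

*Proof:* The list has $O(n_E^2\log(2n_D))$ balls, which gives the running time. Assume the conclusions of Lemma 2. By (3), all records in $B(a,r_a)$ belong to the cell of $a$, so its count exceeds $K\ge t$. A singleton has count $n_D\ge t$.

If $x\in A_3(y|S)$, then $4d(x,y)<d(x,y)+d(y,S)$. Thus $x$ lies in the level-0 ball $B(y,d(y,S)/3)$. If this ball held at least $K_0$ records, Lemma 2(b) would give a center within $2d(y,S)/3$ of $y$, which is impossible. By (2), $K_0\le12t+136\Lambda$. ∎

### 3.3 Selection Algorithm

Given $F$, define the *local scale* of a record by
$$R(x)=\min_{B(a,r_a)\in F}\big(d(x,a)+r_a\big),$$
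with $R(x)=\infty$ if $F$ is empty. Define
$$\phi_x(S)=\log_2\min\Big\{4,\ \max\Big\{\frac1{16},\ \frac{d(x,S)}{R(x)}\Big\}\Big\},\qquad \Psi(S)=\frac16\sum_{x\in D}\phi_x(S).\tag{4}$$
For fixed $F$, each $\phi_x(S)$ lies in $[-4,2]$ and depends on no other record. Removing $s$ affects only the records in its cell. Hence $\Psi$ is admissible. Also, $\phi_x(S)$ does not increase when points are added to $S$.

---
**Algorithm 2.** To obtain a stable subset under DP.

**Input:** $D$, $E$, $t$, $\varepsilon$, $\beta$. **Output:** a subset $S\subseteq E$.

1. Run Algorithm 1 to get $F$.
2. Sample $S$ from (1) with the score (4).

---

**Theorem 1.** *Algorithm 2 is $\varepsilon$-DP. With probability at least $1-\beta$, its output is $(t,u_\eta,\eta)$-stable simultaneously for all $\eta\in(0,1]$, where*
$$u_\eta=\frac{18t+224\Lambda}{\eta}.$$

*Proof:* Privacy follows by composing Proposition 1 and Lemma 1. With probability at least $1-\beta$, the conclusions of Lemmas 1 and 2 both hold, and we assume them. Then all counts are at least $t$, and
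$$\sum_{x\in D}\big[\phi_x(S)-\phi_x(S\cup\{y\})\big]<K\qquad\text{for all }y\in E\setminus S.\tag{5}$$
Every term of this sum is nonnegative.

*Step 1: no record lies above its window.* Take an accepted ball $B(a,r_a)$ and a record $x$ in it. By (3), every other center is farther than $r_a$ from $x$. Hence $r_a\le R(x)\le2r_a$, and the window $[R(x)/16,\,4R(x)]$ contains $[r_a,2r_a]$.

Suppose $d(a,S)>3r_a$. Then adding $a$ lowers the distance of each such record from above $2r_a$ to at most $r_a$, so it lowers $\phi_x$ by at least 1. There are more than $K$ such records, which contradicts (5). Therefore $d(a,S)\le3r_a$ for every accepted ball, and the triangle inequality gives
$$d(x,S)\le3R(x)\qquad\text{for every }x\in D.\tag{6}$$

Now fix $y\notin S$ and $\eta$. We may assume $\eta\ge1/n_D$, since otherwise $u_\eta>n_D$. Call a supporter $x\in A_\eta(y|S)$ *low* if $d(x,S)<R(x)/8$.

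*Step 2: supporters that are not low.* By (6), the window of such a record contains the interval $[d(x,S)/(1+\eta),\,d(x,S)]$. Its term in (5) is therefore at least $\log_2(1+\eta)\ge\eta$. So there are fewer than $K/\eta$ of these supporters.

*Step 3: low supporters.* Suppose there are any. Choose a low supporter $x$ with the largest value $\rho=d(x,S)$, and let $s$ be its nearest point in $S$. Since $d(x,y)<\rho/(1+\eta)$, the triangle inequality gives
$$\eta\rho/2<d(y,s)<2\rho .$$
Let $j\ge0$ be the least integer with $r:=2^jd(y,s)/3\ge\rho$. Then $j\ge1$, so $r<2\rho$ and $2^j<12/\eta\le12n_D$. Thus $B(y,r)$ is listed at level $j$. It contains every low supporter $x'$, because $d(x',y)<d(x',S)\le\rho$.

If there were at least $K_j$ low supporters, Lemma 2(b) would give an accepted ball with
$$R(x)\le d(x,y)+d(y,a)+r_a\le\rho+3r<7\rho .$$
This is impossible, since $x$ is low. So there are fewer than $K_j$ low supporters.

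To finish, note that $\varepsilon\Lambda>2$, so $j<\log_2(12/\eta)\le4/\eta\le2\varepsilon\Lambda/\eta$. Steps 2 and 3, together with (2), give
$$|A_\eta(y|S)|<\frac{6\tau}\eta+12\tau+40\Lambda+\frac{40\Lambda}\eta\le\frac{18\tau+80\Lambda}\eta=u_\eta .\qquad∎$$

## 4 Optimal Threshold and Exact Stability under DP

### 4.1 Lower Bound

A standard packing argument gives a matching bound, whatever the geometry of $E$.

**Proposition 3.** *Fix any $E$, any $\eta\ge0$ and an integer $u$ with $1\le u\le n_D/2$. Suppose an $\varepsilon$-DP algorithm returns a $(t,u,\eta)$-stable subset with probability at least $1-\beta$ for every dataset of size $n_D$. Then*
$$u\ge\max\Big\{t,\ \frac1\varepsilon\ln\frac{(n_E-1)(1-\beta)}\beta\Big\}.$$

*Proof:* Fix $y_0\in E$ and let $D_0$ have all its records at $y_0$. For $y\ne y_0$, obtain $D_y$ by moving $u$ of them to $y$.

A stable subset must contain each public point that carries at least $u$ records, and it cannot contain a point with an empty cell. So the only possible stable subset is $\{y_0\}$ for $D_0$, and $\{y_0,y\}$ for $D_y$. In the latter, $y$ has count $u$, so $u\ge t$.

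Applying Definition 1 $u$ times shows that on input $D_0$, each of the $n_E-1$ sets $\{y_0,y\}$ has probability at least $(1-\beta)e^{-\varepsilon u}$. These probabilities sum to at most $\beta$, which gives the second bound. ∎

For $\beta\le1/3$, the lower bound is $\Omega(t+\Lambda)$. Hence Proposition 2 is optimal up to a constant, and so is Theorem 1 for each fixed $\eta$.

### 4.2 Removing the Tolerance

When $\eta=0$, a supporter may gain arbitrarily little, so we use a score that depends only on rankings. The next lemma is the stable lottery of [7] followed by one rounding step of [8]. We include its proof for completeness.

**Lemma 3.** *Let $U$ be a set of records and let $0<q\le|U|$. There are $T\subseteq E$ with $|T|\le4|U|/q$ and $U'\subseteq U$ with $|U'|\le|U|/4$ such that every $y\in E$ is strictly preferred to all of $T$ by at most $q$ records of $U\setminus U'$.*

*Proof:* Put $k=\lfloor4|U|/q\rfloor$, and let $T$ consist of $k$ independent draws from a distribution $\sigma$ on $E$. Record $x$ strictly prefers $y$ to all of $T$ with probability
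$$p_x(y)=\sigma\{z:\ x\text{ strictly prefers }y\text{ to }z\}^k .$$
For a distribution $\nu$ on $E$, the function $\sum_y\nu(y)\sum_{x\in U}p_x(y)$ is convex in $\sigma$ and linear in $\nu$. At $\sigma=\nu$ it is at most $|U|/(k+1)$, by the symmetry of $k+1$ independent draws. The minimax theorem therefore gives a $\sigma$ with $\sum_{x\in U}p_x(y)\le|U|/(k+1)\le q/4$ for every $y$. For this $\sigma$ and each $y$, at most $q$ records of $U$ have $p_x(y)>1/4$.

Let $z_x$ be the favorite point of $x$ among those with $p_x\le1/4$. It exists because the last-ranked point has $p_x=0$. Let $U'$ be the set of $x\in U$ that strictly prefer $z_x$ to all of $T$. Then $\mathbb E|U'|\le|U|/4$, and we fix an outcome with $|U'|\le|U|/4$. If $x\in U\setminus U'$ strictly prefers $y$ to all of $T$, then it strictly prefers $y$ to $z_x$, so $p_x(y)>1/4$. ∎

For $v\ge0$, let $W_v(S)$ be the number of records that must be ignored to bring all support down to $v$:
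$$W_v(S)=\min\big\{|U|:\ U\subseteq D,\ \ |A_0(y|S)\setminus U|\le v\text{ for all }y\in E\setminus S\big\}.$$
It does not increase when $v$ or $S$ grows. Put
$$L=2+\big\lfloor\log_2\min\{n_E,\,n_D/t\}\big\rfloor,\qquad q=16L\tau,\qquad \Psi(S)=\frac1L\sum_{j=1}^LW_{jq}(S).\tag{7}$$

**Theorem 2.** *Sampling from (1) with the score (7) is $(\varepsilon/2)$-DP. With probability at least $1-\beta/2$, the output is $(t,u,0)$-stable with*
$$u=16L(L+1)(t+8\Lambda).$$
*This also holds if the records are arbitrary strict rankings of $E$.*

*Proof:* We first check admissibility. Replacing a record changes $W_v$ by at most 1, because that record can be added to $U$. When $s$ is removed from $S$, we can add its cell to $U$, and all other records keep their first choice. Hence $W_v(S\setminus\{s\})\le W_v(S)+N(s|S)$. So Lemma 1 applies, and we assume its conclusions.

Suppose some $y\notin S$ has at least $u=(L+1)q$ supporters. Then $W_{Lq}(S)\ge q$. Since $\Psi(E)=0$, Lemma 1(b) with $T=E\setminus S$ gives $W_q(S)\le L\Psi(S)<L\tau n_E$. Also $W_q(S)\le n_D$. Hence
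$$W_q(S)\le q\min\{n_E,\,n_D/t\}<2^{L-1}q .$$
The sequence $W_q(S),W_{2q}(S),\dots,W_{Lq}(S)$ therefore cannot halve at every step. Choose $1\le j<L$ with $W_{(j+1)q}(S)\ge W_{jq}(S)/2$.

Let $U$ attain $W_{jq}(S)$. Then $|U|\ge q$, so Lemma 3 provides sets $T$ and $U'$. Against $S\cup T$, any omitted point has at most $jq$ supporters outside $U$ and at most $q$ in $U\setminus U'$. Thus
$$W_{(j+1)q}(S\cup T)\le|U'|\le|U|/4,\qquad\text{while}\qquad W_{(j+1)q}(S)\ge|U|/2 .$$
No other term of $\Psi$ increases, so
$$\Psi(S)-\Psi(S\cup T)\ge\frac{|U|}{4L}\ge\frac{q|T|}{16L}=\tau|T| .$$
The decrease is positive, so $T\setminus S$ is nonempty. This set violates Lemma 1(b), a contradiction. ∎

**Corollary 1.** *For every $D$, $E$ and $1\le t\le n_D$, some subset is $(t,\,19t/\eta,\,\eta)$-stable for all $\eta\in(0,1]$, and some subset is $(t,\,17L(L+1)t,\,0)$-stable.*

*Proof:* Take $\varepsilon=1$, $\beta=1/2$ and an integer $M\ge224\Lambda$. Repeat every record $M$ times and apply Theorems 1 and 2 with threshold $Mt$. The value of $L$ is unchanged. Dividing all counts by $M$ gives the claims. ∎

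## 5 Application to M-estimators

After Algorithm 2, we release the weights of [1],
$$\tilde w_s=\frac{N(s|S)+Z_s}{n_D},\qquad Z_s\overset{\text{iid}}\sim Laplace(2/\varepsilon),\qquad s\in S.$$
The count vector has $\ell_1$ sensitivity 2, so the whole release is $2\varepsilon$-DP. It does not depend on the analyst's contrast function.

Let $\Theta$ be a compact convex subset of a Euclidean space, and let the contrast $m(x,\theta)$ be differentiable and $\mu$-strongly convex in $\theta$. Assume that its gradient $g(x,\theta)$ has norm at most $C_1$ and is $C_2$-Lipschitz in $x$. Let $\hat\theta$ minimize $M_D(\theta)=n_D^{-1}\sum_xm(x,\theta)$, and let $\tilde\theta$ minimize $\tilde M(\theta)=\sum_s\tilde w_sm(s,\theta)$. Write $\Delta$ for the diameter of $D\cup E$.

**Proposition 4.** *Let $0<\alpha\le1/2$ and $t\ge2\Lambda/\alpha$. With probability at least $1-3\beta$, the following hold for all nonempty $T\subseteq E$ and all $\eta\in(0,1]$.*

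*(a) Every released weight has relative error at most $\alpha$, and so is positive.*

*(b) All but at most $|T|u_\eta$ records satisfy $d(x,S)\le(1+\eta)\,d(x,T)$.*

*(c) The estimator satisfies*
$$\|\tilde\theta-\hat\theta\|\le\frac{2C_2}\mu\Big[(1+\eta)\,d(D,T)+\frac{\Delta|T|u_\eta}{n_D}\Big]+\frac{2C_1}\mu\sqrt{\frac8{\beta\varepsilon^2t\,n_D}} .$$

*Proof:* Condition on an output $S$ that satisfies Theorem 1. With probability at least $1-\beta/6$, all $|Z_s|\le2\Lambda\le\alpha t$, which gives (a). A record that violates the inequality in (b) supports its nearest point of $T$, which gives (b).

By (a), $\tilde M$ is $(\mu/2)$-strongly convex. The first-order conditions at the two minimizers then give
$$\frac\mu2\|\tilde\theta-\hat\theta\|\le\|\nabla\tilde M(\hat\theta)-\nabla M_D(\hat\theta)\|\le C_2\,d(D,S)+\frac1{n_D}\Big\|\sum_{s\in S}Z_s\,g(s,\hat\theta)\Big\| .$$
By (b), $d(D,S)$ is at most the bracket in (c). Since $|S|\le n_D/t$, the last term has second moment at most $8C_1^2/(\varepsilon^2tn_D)$. Markov's inequality at level $\beta$ completes the proof. ∎

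For a fixed subset $T$ and fixed $\varepsilon$, Proposition 3 of [1] bounds the error by the order of $d(D,T)+|T|\log|T|/n_D+n_D^{-1/2}$. Take $t=\lceil4\Lambda\rceil\le n_D$ and hold the other constants fixed. Under our stronger convexity assumption, part (c) attains the minimum of that bound over all subsets $T$, with $\log n_E$ in place of $\log|T|$. Part (a) removes the need to truncate negative weights. Part (b) is a statement about individual records, so it also applies within any subgroup of patients.

## 6 Discussion and Conclusion

We asked whether a subset of the public data can be chosen privately so that its own nearest-neighbor counts justify it. For each fixed positive tolerance the answer is yes in every metric space, and the optimal threshold has order $t+\varepsilon^{-1}\log(n_E/\beta)$ when $\beta\le1/3$ and there are enough records. With zero tolerance, the threshold is determined up to a factor $O(\log^2n_E)$.

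Two questions remain open. First, we do not know whether a constant ratio $u/t$ is possible at $\eta=0$, even without privacy. Theorem 1 does not decide this, because arbitrary rankings can be encoded by nearly equal distances. We also do not claim that its dependence on $\eta$ is optimal. Second, we know no efficient way to sample from (1). Our polynomial-time guarantee covers only $\eta=3$, and an efficient private algorithm for small $\eta$ would be needed to use Theorem 1 on large datasets.
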